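\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\sect}[1]{\bigskip\begin{center}{\bf #1}\end{center}}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf Empirical Bayes estimation of the Borel-Tanner reproduction parameter across the epidemic threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT}\ We find the minimax exponent of the empirical Bayes regret for the Borel-Tanner reproduction parameter when the prior is an arbitrary distribution on $[0,\Lambda]$ with $\Lambda>1$. If all outbreaks have the same number of ancestors, no estimator is asymptotically optimal for every prior. With $d\ge2$ consecutive numbers of ancestors, the minimax regret on finite outbreaks is $n^{-\alpha+o(1)}$, where
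\[
\alpha=\frac4\pi\arctan\Big[\big(\Lambda e^{1-\Lambda}\big)^{1/(2d-2)}\Big],
\]
and the total regret is $n^{-\min(\alpha,1/2)+o(1)}$. This holds for squared-error and LINEX losses, except the finitely many whose Bayes rule is given by a ratio of observed marginals. Nonparametric maximum likelihood attains both exponents.

\sect{1. INTRODUCTION}

The Borel-Tanner distribution with reproduction parameter $\theta\ge0$ and $k$ ancestors assigns the probabilities
\[
p(x|\theta,k)=\frac{kx^{x-k-1}}{(x-k)!}\,\theta^{x-k}e^{-\theta x}\quad(x=k,k+1,\ldots),\qquad p(\infty|\theta,k)=1-q^k, \tag{1}
\]
where $q=q(\theta)$ is the smallest root of $q=e^{\theta(q-1)}$. It is the law of the total size of a Galton-Watson process with Poisson$(\theta)$ offspring, and a standard model for an outbreak with $k$ index cases. In disease surveillance one estimates $\theta$ to learn whether it is approaching, or has passed, the threshold $1$; see Farrington et al.\ \cite{FKG}.

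Yanev \cite{Y} observed that the Bayes rule under LINEX loss is determined by the ratio of two marginals with different numbers of ancestors. From this he obtained asymptotically optimal nonparametric empirical Bayes (NPEB) estimators. Liang \cite{L} constructed an estimator for squared-error loss and studied its rate, and Yanev and Colson \cite{YC} monotonized it. These papers assume $\theta<1$, so they take for granted that the threshold is never crossed.

The assumption is essential. Put $\theta^*=\theta q(\theta)\le1$. Then $p(x|\theta,k)=q^kp(x|\theta^*,k)$ for finite $x$, so a supercritical outbreak that dies out looks like a subcritical one. However, the factor $q^k$ depends on $k$. This suggests that Yanev's device of comparing numbers of ancestors can separate $\theta$ from $\theta^*$. We determine how well it does so.

Fix $\Lambda>1$ and a set $K$ of $d$ positive integers. Let $G$ be an unknown prior on $[0,\Lambda]$. The past data are $n$ outbreak sizes for each $k\in K$. The outbreaks are independent, each with its own unobserved parameter drawn from $G$. The present outbreak has $r\in K$ ancestors. Write
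\[
D=d-1,\quad \lambda=\Lambda-1-\ln\Lambda,\quad \alpha(\rho,\lambda)=\frac4\pi\arctan e^{-\lambda/(2\rho)},\quad \alpha=\alpha(D,\lambda),
\]
with $\alpha=0$ if $d=1$. Let $S_n$ be the minimax regret risk, and $S_n^{\fin}$ the minimax value of the part incurred when the present outbreak is finite. Put $s=r+\gamma$ for LINEX loss with real parameter $\gamma\neq0$, and $s=r-1$ for squared-error loss.

Our main result, contained in Theorems 1 and 2, is the following. {\it If $K$ consists of $d\ge2$ consecutive integers and $s\notin K$, then}
\[
S_n^{\fin}=n^{-\alpha+o(1)},\qquad S_n=n^{-\min(\alpha,1/2)+o(1)}. \tag{2}
\]
No other set of $d$ ancestor numbers omitting $s$ gives better exponents. If $s\in K$, which is the situation of Yanev's identity, then $S_n^{\fin}=n^{-1+o(1)}$. If $d=1$, the regret does not tend to zero. For consecutive $K$ we also show that the minimax mean squared error for the average reproduction number $\int\theta\,dG$ is $n^{-\alpha+o(1)}$. We do not determine the factors $n^{o(1)}$.

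For comparison, in the Poisson model with bounded priors the regret is $n^{-1+o(1)}$ both for $\theta$ (Polyanskiy and Wu \cite{PW1}) and for functions such as $e^{\theta}$ (Kang et al.\ \cite{KPT}). Our reduction to a modulus of continuity follows Donoho and Liu \cite{DL}. The use of duality and complex analysis to evaluate such a modulus follows Polyanskiy and Wu \cite{PW2}. The particular difficulty here is that the inverse of $\theta e^{1-\theta}$ has infinitely many branches, of which the data can separate $d$. We handle this with a chain of Cauchy transforms, modeled on the functions of the second kind of a Nikishin system \cite{N}.

Section 2 constructs the estimator, Section 3 bounds its regret, and Section 4 proves the matching lower bounds. Section 5 gives numerical values of the exponent.

\sect{2. EMPIRICAL BAYES ESTIMATION USING SEVERAL\\ NUMBERS OF ANCESTORS}

For an estimation error $t$, the LINEX loss is $L(t)=e^{\gamma t}-\gamma t-1$, and we then put $\varphi(\theta)=e^{-\gamma\theta}$. For $L(t)=t^2$ we put $\varphi(\theta)=\theta$. Let $m_G(x|k)=\int p(x|\theta,k)\,dG(\theta)$. In both cases the Bayes rule $\theta_G(x)\in[0,\Lambda]$ solves
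\[
\varphi(\theta_G(x))\,m_G(x|r)=\int\varphi(\theta)p(x|\theta,r)\,dG(\theta). \tag{3}
\]
We take $\theta_G(x)=1$ if $m_G(x|r)=0$. Expanding the loss and using (3), as in \cite{Y}, gives the regret risk of an estimator $\theta_n$:
\[
S(G,\theta_n)=\sum_{r\le x\le\infty}m_G(x|r)\,E_nL\big(\theta_n(x)-\theta_G(x)\big).
\]
Here $E_n$ is expectation over the past data. Let $S^{\fin}(G,\theta_n)$ be the same sum without $x=\infty$. Then $S_n$ and $S_n^{\fin}$ are the values of $\inf_{\theta_n}\sup_G$ for these two quantities. Throughout, $c$ and $C$ are positive constants independent of $n$ and $G$, and $\nu(f)=\int f\,d\nu$.

For real $k$ and integer $j\ge0$, define
\[
u(\theta)=\theta e^{1-\theta},\qquad \ell_{k,j}(\theta)=e^{k(1-\theta)}u(\theta)^j.
\]
Note that $0\le u\le1$ on $[0,\Lambda]$. For a positive integer $k$, formula (1) becomes
\[
p(k+j|\theta,k)=p_k(j)\,\ell_{k,j}(\theta),\qquad p_k(j):=p(k+j|1,k)\asymp(1+j)^{-3/2}, \tag{4}
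\]
by Stirling's formula. Moreover,
\[
e^{-\gamma\theta}\ell_{k,j}=e^{-\gamma}\ell_{k+\gamma,j},\qquad \theta\,\ell_{k,j}=\ell_{k-1,j+1}. \tag{5}
\]
The first identity is Yanev's. Together they explain the role of $s$.

Let $\widehat G$ maximize the likelihood of the past data over all priors on $[0,\Lambda]$. A maximizer exists by weak compactness. Our NPEB estimator is $\widehat\theta_n=\theta_{\widehat G}$.

Put $\bar m(x)=m_G(x|r)+m_{\widehat G}(x|r)$. By (3),
\[
m_G(x|r)\big\{\varphi(\theta_G(x))-\varphi(\widehat\theta_n(x))\big\}=\int\big\{\varphi(\theta)-\varphi(\widehat\theta_n(x))\big\}p(x|\theta,r)\,d(G-\widehat G),
\]
and the same holds with the priors exchanged. Since $|\varphi'|\ge c$ on $[0,\Lambda]$,
\[
\bar m(x)\,|\widehat\theta_n(x)-\theta_G(x)|\le C\max_{\psi\in\{1,\varphi\}}\Big|\int\psi(\theta)p(x|\theta,r)\,d(G-\widehat G)\Big|. \tag{6}
\]
Set
\[
\Delta_k(j)=(G-\widehat G)(\ell_{k,j}),\qquad B_k(j)=(G+\widehat G)(\ell_{k,j}),\qquad \delta_n=n^{-1/2}\ln^{5/2}n.
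\]

\stm{Lemma 1}{\it For all large $n$ and every $G$, with probability at least $1-1/n$,}
\[
|\Delta_k(j)|\le C\delta_n(1+j)^{1/4}\big\{B_k(j)^{1/2}+n^{-1}\big\}\qquad(k\in K,\ j\ge0). \tag{7}
\]

\stm{Proof}Let $N=\lceil10\ln n\rceil$. For any prior $G$, the function $j\mapsto G(\ell_{k,j})$ is analytic and bounded by $e^k$ in $\re j>0$. Hence, on an interval $[y,2y]$, it is within $e^k3^{-N}\le Cn^{-10}$ of its Taylor polynomial of degree $N$ at $3y/2$.

We first bound
\[
H^2(G,G')=\sum_{k\in K}\sum_x\big(m_G(x|k)^{1/2}-m_{G'}(x|k)^{1/2}\big)^2
\]
at $G'=\widehat G$, by the usual covering argument (cf.\ Zhang \cite{Z}). Consider the vector of all $m_G(x|k)$ with $k\in K$ and either $x\le k+n^4$ or $x=\infty$. Using dyadic intervals, we see that these vectors lie within sup-distance $Cn^{-10}$ of a fixed linear space of dimension $O(\ln^2n)$. They are bounded. So they are covered by $\exp(C\ln^3n)$ balls of radius $n^{-6}$, centered at the vectors of certain priors $G'$.

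By (4), the marginals of all priors in the ball of $G'$ are bounded by one function $U(x|k)\ge m_{G'}(x|k)$ with $\sum_x\{U(x|k)-m_{G'}(x|k)\}\le Cn^{-2}$. If $\widehat G$ lies in this ball, then $H^2(\widehat G,G')\le Cn^{-2}$, and the product of $U/m_G$ over the data is at least $1$. By Markov's inequality, the latter event has probability at most
\[
\prod_{k\in K}\Big(\sum_x\sqrt{m_G(x|k)U(x|k)}\Big)^n\le C\exp\{-nH^2(G,G')/2\}.
\]
A union bound gives $H^2:=H^2(G,\widehat G)\le Cn^{-1}\ln^3n$ with probability at least $1-1/n$.

Next, (4) implies $\sum_jp_k(j)\Delta_k(j)^2/B_k(j)\le2H^2$, with $0/0=0$. This proves (7) for $j=0$. As $B_k$ is nonincreasing, it also gives
\[
\sum_{l=j}^{2j}\Delta_k(l)^2\le CH^2j^{3/2}B_k(j)\qquad(j\ge1).
\]
Every polynomial $P$ of degree at most $N$ satisfies
\[
P(j)^2\le CN^2j^{-1}\sum_{l=j}^{2j}P(l)^2.
\]
This is trivial for $j\le8N^2$. For larger $j$, Markov's inequality for derivatives shows that $|P|$ is at least half its maximum over $[j,2j]$ on a subinterval of length $j/(4N^2)$, and the bound follows. Applying it to the Taylor polynomial of $\Delta_k$ yields (7).\eop

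\sect{3. ASYMPTOTIC OPTIMALITY AND ITS RATE}

We need two inverses of $u$. Both are forms of the Lambert function; see Corless et al.\ \cite{W}.

The first, $T(z)$, is analytic off $[1,\infty)$ and satisfies $T(u(\theta))=\theta^*$ for $\theta\ge0$. By (4), $T(z)=\sum_jp_1(j)z^{j+1}$ for $|z|\le1$.

For the second, recall that $t\mapsto t-1-\operatorname{Log}t$ maps the upper half-plane conformally onto $\{\im w>-\pi\}\setminus[0,\infty)$. Its inverse equals $T(e^{-w})$ for $-\pi<\im w<0$. For $\im w>0$ call the inverse $V(w)$, and extend $V$ by reflection to $\mathbb C\setminus(-\infty,0]$. Then $u(V(w))=e^{-w}$, the imaginary parts of $V(w)$ and $w$ have the same sign, and $V$ maps $(0,\lambda]$ onto $(1,\Lambda]$. The values $V(w)$ and $T(e^{-w})$ are interchanged when $w$ crosses the negative axis, and both tend to $1$ as $w\to0$.

We also need a harmonic function. For $\rho>0$ and $\re w\ge0$, let
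\[
\chi_{\rho,\lambda}(w)=\frac4\pi\re\arctan\sqrt{\frac{a-\zeta}{1-a\zeta}},\qquad \zeta=e^{-w/\rho},\quad a=e^{-\lambda/\rho},
\]
with value $0$ at $\zeta=1$. As a function of $\zeta$, this is the classical harmonic measure of the unit circle in the disc slit along $[a,1]$. It is harmonic in the slit disc and continuous except at $\zeta=1$. It has the following properties.

\begin{itemize}
\item[(i)] It takes values in $[0,1]$ and is symmetric about the lines $\im w=0$ and $\im w=\pi\rho$. It equals $0$ on $[0,\lambda]$, and $1$ where $\re w=0$ and $0<|\im w|\le\pi\rho$.
\item[(ii)] It tends uniformly to $\alpha(\rho,\lambda)$ as $\re w\to\infty$, and is at least $\alpha(\rho,\lambda)$ on $\im w=\pi\rho$.
\item[(iii)] For fixed $\re w>0$, it increases strictly with $\im w\in[0,\pi\rho]$.
\end{itemize}

The first two follow from the formula. For (iii), reflect the $\zeta$-disc in a non-real diameter. On the half-disc containing the slit, the reflected function minus the original is bounded and harmonic off the slit. It is positive on the slit and zero on the rest of the boundary, so it is positive inside.

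The next lemma is the main step of the upper bound. For a real finite signed measure $\nu$ on $[0,\Lambda]$, put
\[
\|\nu\|_*=\sup\{|\nu(g)|:\|g\|_\infty+\|g'\|_\infty\le1\}.
\]
This is at most the total variation $\|\nu\|$.

\stm{Lemma 2}{\it Let $D\ge1$, $0<\beta<\alpha$, and let $f$ be entire. There is a constant $C$ such that, for all $\nu$ and $\delta>0$, the inequalities
\[
|\nu(\theta^lu^j)|\le\delta(1+j)\qquad(0\le l\le D,\ j\ge0) \tag{8}
\]
imply $|\nu(f)|\le C\|\nu\|_*^{1-\beta}\delta^\beta$.}

\stm{Proof}By homogeneity take $\|\nu\|_*=1$. If the lemma fails, there is a sequence of pairs $(\nu,\delta)$ with $|\nu(f)|/\delta^\beta\to\infty$, and necessarily $\delta\to0$. We show that $\nu(f)=O(\delta^\beta)$ along any sequence with $\delta\to0$.

{\it Step 1: a chain of transforms.} For $0\le m\le D$ and $w$ in the strip $\Sigma_m=\{0<\im w<2\pi(m+1)\}$, put
\[
P_m(t,w)=\big(t-T(e^{-w})\big)\prod_{j=1}^m\big(t-V(w-2\pi ij)\big).
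\]
Across each ray $(-\infty,0]+2\pi ij$, $1\le j\le m$, two factors are interchanged. Thus $P_m$ extends continuously, hence analytically, to all of $\Sigma_m$.

The quotient $P_m(t,w)/(e^{-w}-u(t))$ is jointly analytic near $[0,\Lambda]\times\Sigma_m$. Indeed, the denominator vanishes simply along the curves $w=t-1-\operatorname{Log}t+2\pi ij$, $1\le j\le m$. The numerator vanishes on these curves for real $t$, hence identically. For $0\le m\le D-1$ define
\[
\Phi_m(w)=\int\frac{P_m(t,w)}{e^{-w}-u(t)}\,d\nu(t).
\]
By the same argument, $\Phi_0$ is analytic and $2\pi i$-periodic off the rays $(-\infty,\lambda]+2\pi i\mathbb Z$. It is real on $(\lambda,\infty)$.

The functions $\Phi_m$ are locally bounded, uniformly in $\nu$. For $\re w<0$, expanding the denominator in powers of $u(t)$ and using (8) gives $\Phi_m(w)=O(\delta)$.

Replacing $j$ by $m+1-j$ in the product shows that
\[
\Phi_m\big(\bar w+2\pi i(m+1)\big)=\overline{\Phi_m(w)}. \tag{9}
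\]
For $m\ge1$ and $w\in\Sigma_{m-1}$ we also have
\[
\begin{aligned}
P_m(t,w)&=P_{m-1}(t,w)\,\big(t-V(w-2\pi im)\big),\\
P_m(t,w+2\pi i)&=P_{m-1}(t,w)\,\big(t-V(w)\big).
\end{aligned}\tag{10}
\]
Let $w'=\bar w+2\pi im$ be the reflection of $w$ in the line $\im w=\pi m$. By (9), $\Phi_m(w+2\pi i)=\overline{\Phi_m(w')}$. Therefore
\[
\overline{\Phi_m(w')}-\Phi_m(w)=\big\{V(w-2\pi im)-V(w)\big\}\Phi_{m-1}(w). \tag{11}
\]
The factor in braces has negative imaginary part, so it does not vanish.

{\it Step 2: a maximum principle for the chain.} We use the following fact (Ransford \cite[Theorem 3.4.3]{R}). If a sequence of subharmonic functions is locally uniformly bounded above, the upper semicontinuous regularization $v$ of its upper limit is subharmonic, possibly identically $-\infty$. Moreover, the upper limit of the maxima over a compact set is at most the maximum of $v$ there.

Let $v_m$ be this regularized upper limit for $\ln|\Phi_m|/\ln(1/\delta)$. Step 1 gives $v_m\le0$ everywhere and $v_m\le-1$ for $\re w<0$. By (11), on $\Sigma_{m-1}$,
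\[
v_m(w)\le\max\{v_{m-1}(w),v_m(w')\},\qquad v_{m-1}(w)\le\max\{v_m(w),v_m(w')\}. \tag{12}
\]
Choose $\sigma>0$ with $\alpha(D,\lambda+\sigma)>\beta$, and put $\chi(w)=\chi_{D,\lambda+\sigma}(w+\sigma)$. Let
\[
\Omega_m=\{\re w\ge-\sigma,\ \pi m\le\im w\le\pi(m+1)\}\setminus[-\sigma,\lambda].
\]
We claim that
\[
v_m\le-\chi\quad\text{on }\Omega_m\qquad(0\le m\le D-1). \tag{13}
\]

Fix $\eta>0$ and let $U_m=v_m+\chi-\eta(\re w+\sigma)$. Suppose that $\tau=\max_m\sup_{\Omega_m}U_m>0$. We have $U_m\le0$ for $\re w=-\sigma$ and for large $\re w$, and $\limsup U_0\le0$ at each point of $[-\sigma,\lambda]$. So $\tau$ is attained. Among the maximizing pairs $(m,w_0)$, take those with the least $\re w_0$, and among these one with the largest $m$.

We check that $U_m\le\tau$ in a full neighborhood of $w_0$. This is clear if $w_0$ is interior to $\Omega_m$. Otherwise there are three cases.

\begin{itemize}
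\item Suppose $\im w_0=\pi(m+1)$. If $m<D-1$, the second inequality in (12) gives $U_{m+1}(w_0)\ge\tau$, contrary to the choice of $m$. Hence $m=D-1$, and $U_m$ is symmetric about this line by (9) and (i).
\item Suppose $m=0$ and $\im w_0=0$. Then $w_0>\lambda$, and $U_0$ is symmetric about the real axis.
\item Suppose $m\ge1$ and $\im w_0=\pi m$. For $w$ just below this line, (iii) gives $\chi(w)\le\chi(w')$. By the first inequality in (12), $U_m(w)\le\max\{U_{m-1}(w),U_m(w')\}\le\tau$.
\end{itemize}

Thus the subharmonic function $U_m$ has a local maximum at $w_0$, and so is constant near $w_0$. This contradicts the minimality of $\re w_0$. Letting $\eta\to0$ proves (13).

By (ii), choose $R>\lambda$ so that $\chi>\beta$ on $\re w=R$. We also have $\chi>\beta$ on $\im w=\pi D$. From (13) and (9), eventually along the sequence,
\[
\begin{aligned}
|\Phi_m(w)|&\le\delta^\beta&&\text{if }\re w=R,\quad \pi m\le\im w\le\pi(m+2),\\
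|\Phi_{D-1}(w)|&\le\delta^\beta&&\text{if }-\sigma\le\re w\le R,\quad \im w=\pi D.
\end{aligned}\tag{14}
\]

{\it Step 3: recovering $f$.} Let $Q(\cdot,w)$ be the polynomial of degree at most $D$ that interpolates $f$ at the zeros of $P_D(\cdot,w)$, counted with multiplicity. By Hermite's formula, $Q$ and $(Q-f)/P_D$ are analytic in $w\in\Sigma_D$. Put $J(t,w)=e^{-w}/(e^{-w}-u(t))$. For $t\in[0,\Lambda]$, the function $\{Q(t,w)-f(t)\}J(t,w)$ is then analytic on $\Sigma_D$.

Apply Cauchy's theorem on the rectangle $-\sigma\le\re w\le R$, $\pi D\le\im w\le\pi(D+2)$. Orient its left and right sides $\Gamma_-$, $\Gamma_+$ upwards, and its bottom side $\Gamma_0$ to the right. For $u(t)\ne e^{-R}$, the substitution $z=e^{-w}$ gives
\[
\int_{\Gamma_-}J\,dw=2\pi i,\qquad \int_{\Gamma_+}f(t)J\,dw=\int_{\Gamma_+}f(T(e^{-w}))J\,dw.
\]
In the second identity both sides vanish if $u(t)>e^{-R}$. If $u(t)<e^{-R}$, then $t<1$ and $T(u(t))=t$, so both equal $2\pi if(t)$. We obtain
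\[
\begin{aligned}
2\pi if(t)={}&\int_{\Gamma_-}Q(t,w)J\,dw-\int_{\Gamma_+}\big\{Q(t,w)-f(T(e^{-w}))\big\}J\,dw\\
&+\int_{\Gamma_0}\big\{Q(t,w+2\pi i)-Q(t,w)\big\}J\,dw.
\end{aligned}\tag{15}
\]

On $\Gamma_0$, (10) shows that the polynomial in braces is a bounded multiple of $P_{D-1}(t,w)$.

On $\Gamma_+$, the polynomial in braces vanishes at $t=T(e^{-w})$. For each $m\le D-1$ choose $w_m\in w+2\pi i\mathbb Z$ with $\pi m\le\im w_m\le\pi(m+2)$. The polynomials $P_m(\cdot,w_m)$ are monic of degrees $1,\ldots,D$ and vanish at the same point. So the polynomial in braces is a combination of them with bounded coefficients.

All integrands in (15) are therefore jointly continuous, and (15) holds for every $t\in[0,\Lambda]$. Integrate it against $\nu$. The first term is $O(\delta)$ by (8), and the other two are $O(\delta^\beta)$ by (14).\eop

\stm{Theorem 1}{\it The following bounds hold uniformly over priors on $[0,\Lambda]$.

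(a) If $K$ consists of $d\ge2$ consecutive integers and $0<\beta<\alpha$, then
\[
S^{\fin}(G,\widehat\theta_n)\le Cn^{-\beta},\qquad E_n\Big(\int\theta\,d\widehat G-\int\theta\,dG\Big)^2\le Cn^{-\beta}.
\]

(b) If in addition $\beta<1/2$, then $S(G,\widehat\theta_n)\le Cn^{-\beta}$.

(c) For any $K$ containing $r$ and $s$, we have $S^{\fin}(G,\widehat\theta_n)\le Cn^{-1}\ln^6n$ for $n\ge2$.}

\stm{Proof}The losses are bounded, so we may work on the event (7). In (a) and (b), powers of $\ln n$ are absorbed by starting from a slightly larger $\beta$. Let $\kappa=\max K$.

(a) Write $x=r+y$ and $B=B_r(y)$. By (4), the terms with $y>n^2$ or $B<n^{-2}$ contribute $O(1/n)$. For any other $y$, let $d\nu=\ell_{\kappa,y}\,d(G-\widehat G)$. Then $\|\nu\|\le CB$. For $0\le l\le D$ we have $\kappa-l\in K$ and $B_{\kappa-l}(y+j+l)\le CB$. So (5) and (7) give
\[
|\nu(\theta^lu^j)|=|\Delta_{\kappa-l}(y+j+l)|\le C\delta_n(1+y)^{1/4}B^{1/2}(1+j)^{1/4}. \tag{16}
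\]
Apply Lemma 2 to $f=\psi\,\ell_{r-\kappa,0}$ with $\psi\in\{1,\varphi\}$. These two functions do not depend on $y$. From (6) and $\bar m(x)\asymp(1+y)^{-3/2}B$ we get
\[
|\widehat\theta_n(x)-\theta_G(x)|^2\le C\Big(\frac{\delta_n^2(1+y)^{1/2}}{B}\Big)^\beta\le C\Big(\frac{\delta_n^2}{(1+y)\bar m(x)}\Big)^\beta. \tag{17}
\]
By H\"older's inequality, the total contribution of these terms is at most
\[
C\delta_n^{2\beta}\sum_{y\le n^2}\bar m(r+y)^{1-\beta}(1+y)^{-\beta}\le C(\delta_n^2\ln n)^\beta.
\]
For the prior mean, use (16) with $y=0$ and apply Lemma 2 to $f=\theta/\ell_{\kappa,0}$.

(b) It remains to treat $x=\infty$. Write $\bar m=\bar m(\infty)$, which we may assume positive, and take $\nu$ as above with $y=0$. Let $A(z)=\sum_jp_r(j)z^j$, so that $q^r=\ell_{r,0}A(u)$. For $h\in\{1,A\}$ define a signed measure $\nu_h$ by
\[
\nu_h(g)=\int h(u(\theta))\{g(\theta)-g(\theta^*)\}\,d\nu(\theta).
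\]
Since $\theta-\theta^*=\theta(1-q)\le\Lambda(1-q^r)$, we have $\|\nu_h\|_*\le C\bar m$.

The power series $\sum a_jz^j$ with $\sum|a_j|(1+j)^{1/4}<\infty$ form an algebra, which contains $T$ and $A$ by (4). As $u(\theta^*)=u(\theta)$, (16) gives
\[
|\nu_h(\theta^lu^j)|=\big|\nu\big(\theta^lu^jh(u)\big)-\nu\big(T(u)^lu^jh(u)\big)\big|\le C\delta_n(1+j)^{1/4}.
\]
For $\psi\in\{1,\varphi\}$ put $g_1=\psi/\ell_{\kappa,0}$ and $g_2=g_1\ell_{r,0}$. Both are entire. The function $g_1-A(u)g_2=g_1(1-q^r)$ vanishes on $[0,1]$, hence at every $\theta^*$. Therefore, by Lemma 2,
\[
\Big|\int\psi(1-q^r)\,d(G-\widehat G)\Big|=|\nu_1(g_1)-\nu_A(g_2)|\le C\bar m^{1-\beta}\delta_n^\beta.
\]
By (6), the term $x=\infty$ is at most $C\bar m^{1-2\beta}\delta_n^{2\beta}\le C\delta_n^{2\beta}$.

(c) By (5), both integrals in (6) are now bounded directly by (7). Thus (17) holds with $\beta=1$, and we sum as in (a).\eop

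\stm{Remark}Yanev \cite{Y} estimates his marginals from pairs $(X(r),X(\gamma))$ that share one value of $\theta$, where $\gamma$ is a positive integer. Such pairs carry more information than our independent outbreaks. Given $\theta$, the indicator $Y$ of $\{X(\gamma)=\gamma\}$ has mean $e^{-\gamma\theta}$. The proof of Lemma 1 applies to maximum likelihood based on $(X(r),Y)$, with $e^{-\gamma\theta}\ell_{r,j}$ and $(1-e^{-\gamma\theta})\ell_{r,j}$ in place of the $\ell_{k,j}$. It gives (17) with $\beta=1$, and by (6) the term $x=\infty$ is $O(H^2)$. So with paired data the total regret for that LINEX loss is $O(n^{-1}\ln^6n)$ for every $\Lambda$.

\sect{4. LOWER BOUNDS FOR THE REGRET RISK}

In this section $K$ is any set of $d$ positive integers containing $r$. We first show that the exponent in Lemma 2 cannot be improved.

\stm{Lemma 3}{\it Let $f=\ell_{s_0,j_0}$, where $s_0\notin K$ is real and $j_0\ge1$, and let $\alpha<\beta<1$. For every sufficiently small $\delta>0$ there is a signed measure $\nu$ on $[0,\Lambda]$ with
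\[
\|\nu\|\le1,\qquad \nu(1)=0,\qquad \nu(f)\ge c\delta^\beta,
\]
\[
\nu(\ell_{r,j})=0,\qquad|\nu(\ell_{k,j})|\le\delta\qquad(k\in K,\ j\ge0).
\]}

\stm{Proof}{\it Step 1: duality.} For a function $g$, put
\[
g^\sharp(w)=V(w)^rg(V(w))-T(e^{-w})^rg(T(e^{-w})).
\]
If $g$ is entire, then $g^\sharp$ is analytic for $\re w>0$ and continuous for $\re w\ge0$. For $k\in K$,
\[
\ell_{k,j}^\sharp(w)=e^{-(k+j)w}\psi_k(w),\qquad \psi_k(w)=V(w)^{r-k}-T(e^{-w})^{r-k}.
\]
In particular, $\psi_r=0$. On real $C[0,\lambda]$ define the seminorm
\[
\|F\|_\delta=\inf\Big\{\big\|F-b\,1^\sharp-\textstyle\sum c_{k,j}\ell_{k,j}^\sharp\big\|_\infty+\delta\sum|c_{k,j}|\Big\},
\]
where the infimum is over real $b$ and finite real sums with $k\in K$, $j\ge0$.

By the Hahn-Banach theorem there is a linear functional $\mu$ with $|\mu(F)|\le\|F\|_\delta$ for all $F$ and $\mu(f^\sharp)=\|f^\sharp\|_\delta$. The measure defined by $\nu(g)=\mu(g^\sharp)/(2\Lambda^r)$ has all the required properties, provided that
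\[
\|f^\sharp\|_\delta\ge\delta^\beta\quad\text{for all small }\delta. \tag{18}
\]

{\it Step 2: linear independence.} Let $(a,b)\ne(0,0)$. We claim that $(af+b)^\sharp$ and the $\psi_k$, $k\in K\setminus\{r\}$, are linearly independent over the field of $2\pi i$-periodic meromorphic functions on $\re w>0$.

Since $1-V=-w-\operatorname{Log}V$, these functions equal, up to periodic terms,
\[
ae^{-(s_0+j_0)w}V^{r-s_0}+bV^r\qquad\text{and}\qquad V^{r-k}.
\]
Evaluate a supposed relation at $w+2\pi il$, with $w$ not a pole of its coefficients, and let $l\to\infty$. Then $|V|\to\infty$, while the coefficient of each power of $V$ has constant modulus. If $s_0\ne0$, the exponents $r-s_0$, $r$, $r-k$ and $0$ are distinct, so every coefficient vanishes. If $s_0=0$, the first two powers merge with the factor $ae^{-j_0w}+b\not\equiv0$, and the same conclusion follows.

For $d=1$, the claim says that $f^\sharp$ is not a multiple of $1^\sharp$. Then $\|f^\sharp\|_\delta$ is a positive constant, which proves (18). From now on let $D\ge1$.

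Let $W[F](w)$ be the determinant of the values of $F$ and the $\psi_k$, $k\ne r$, at the points $w-2\pi ij$, $0\le j\le D$. Casorati's criterion \cite{C} states that a determinant of successive translates vanishes identically exactly when the functions are dependent over the periodic functions. Thus $W[(af+b)^\sharp]\not\equiv0$. Likewise, the cofactor $W_0(w)$ of the entry $F(w)$ is not identically zero.

{\it Step 3: a maximum principle.} Suppose that (18) fails along a sequence $\delta\to0$. Dividing the approximation errors by $\max(1,|b|)$, we obtain functions
\[
F=(af+b)^\sharp-\sum c_{k,j}\ell_{k,j}^\sharp,\qquad\max(|a|,|b|)=1,
\]
with real coefficients, such that $|F|\le\delta^\beta$ on $[0,\lambda]$ and $\sum|c_{k,j}|\le\delta^{\beta-1}$. We may assume that $(a,b)$ converges. The coefficients of the $\psi_k$ in the sum are periodic, so
\[
W[F]=W[(af+b)^\sharp]. \tag{19}
\]

Choose $\rho\in(D,D+1)$ such that $\alpha(\rho,\lambda)<\beta$ and $W_0$ has no zero on the ray $\Gamma=\{\re w>0,\ \im w=\pi\rho\}$. This is possible because $W_0$ has only countably many zeros. For small $\varepsilon>0$, properties (i) and (ii) show that
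\[
h_0(w)=\chi_{\rho,\lambda}(w)-\beta+\varepsilon(1+\re w)
\]
attains a negative minimum over $\Gamma$ at a point $x_0+i\pi\rho$ with $0<x_0<1/\varepsilon$. By (iii), $h_0$ is strictly below this minimum on the segment
\[
I=\{x_0+iy:|y|\le\pi D\}.
\]
Adding a suitable positive constant to $h_0$, we therefore obtain a function $h$ that is positive on $\Gamma$ and negative on $I$.

Let $N=\ln(1/\delta)$ and $\Omega=\{0\le\re w\le1/\varepsilon,\ |\im w|\le\pi\rho\}$. We claim that eventually
\[
\ln|F|\le Nh\quad\text{on }\Omega. \tag{20}
\]
Otherwise the upper semicontinuous function $\ln|F|-Nh$ has a maximum $\tau>0$ on $\Omega$.

Everywhere in $\Omega$ we have $\ln|F|\le(1-\beta)N+C$. So, for large $N$, every maximizer satisfies $h\le1-\beta+\varepsilon/2$. This excludes the vertical sides of $\Omega$, apart from $w=0$. The slit $[0,\lambda]$ is excluded because $\ln|F|\le-\beta N$ there. By the maximum principle and symmetry about the real axis, there is a maximizer $w$ in the fixed compact set
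\[
\Gamma'=\{w\in\Gamma\cap\Omega:\ h(w)\le1-\beta+\varepsilon/2\}.
\]
By (iii) and compactness, there is $\eta>0$ such that, on $\Gamma'$,
\[
h(w)\ge\eta,\qquad h(w)-h(w-2\pi ij)\ge\eta\quad(1\le j\le D).
\]
Here we used $|\im w-2\pi j|<\pi\rho$. Since $W_0$ has no zero on $\Gamma'$, expanding (19) gives
\[
|F(w)|\le C\Big(1+\sum_{j=1}^D|F(w-2\pi ij)|\Big).
\]
At the maximizer this yields
\[
\tau+Nh(w)\le C+\max\{0,\ \tau+Nh(w)-\eta N\},
\]
which is impossible for large $N$. This proves (20).

It follows that $F\to0$ uniformly near $I$. Hence $W[F]\to0$ near $x_0+i\pi D$. By (19), $W[(af+b)^\sharp]$ vanishes on an open set for the limiting pair $(a,b)\neq(0,0)$. This contradicts Step 2.\eop

\stm{Theorem 2}{\it Let $\Lambda>1$, and let $K\ni r$ be any set of $d$ positive integers.

(a) Let $\beta>\alpha$. If $s\notin K$, then $S_n^{\fin}\ge cn^{-\beta}$. For every $K$, the minimax mean squared error for $\int\theta\,dG$ is at least $cn^{-\beta}$.

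(b) For each of our losses, $S_n\ge cn^{-1/2}$ and $S_n^{\fin}\ge c/n$.

(c) If $d=1$, there are two fixed priors such that, for all $n$, every estimator has $S^{\fin}\ge c$ under at least one of them.}

\stm{Proof}We use Le Cam's two-point argument. Suppose the marginals of priors $G_+$ and $G_-$ have chi-square divergence $O(1/n)$ for each $k\in K$. Then the two laws of the past data have bounded chi-square divergence, so their total variation distance stays away from $1$. Since $L(t)\ge c\min(t^2,1)$, for any $x$ and any estimator, the $x$-term of the regret under one of the two priors is at least
\[
c\,\min_\pm m_{G_\pm}(x|r)\,\big(\theta_{G_+}(x)-\theta_{G_-}(x)\big)^2. \tag{21}
\]
Write $I_\theta$ for the unit mass at $\theta$.

(a) We may assume $\beta<1$. By (5), $\varphi\,\ell_{r,1}$ is a positive multiple of $\ell_{s,1}$ or $\ell_{s,2}$. Take $\nu$ from Lemma 3 for this function, with $\delta=n^{-1/2}$, and define the priors
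\[
G_\pm=\tfrac14\big\{|\nu|\pm\nu+I_1+(3-\|\nu\|)I_\Lambda\big\}.
\]
Their marginals at $x=k+j$ are at least $p_k(j)/4$ and differ by at most $\delta p_k(j)/2$. Summing over $j$ shows that their marginals at infinity differ by at most $\delta/2$. These are at least $(1-q(\Lambda)^k)/4$. So the chi-square divergences are $O(1/n)$.

At $x=r+1$ the two marginals for $k=r$ are equal and bounded below, while the right sides of (3) differ by at least $c\delta^\beta$. Now (21) gives $S_n^{\fin}\ge cn^{-\beta}$. For the prior mean, repeat the construction with $f=\ell_{-1,1}=\theta$.

(b) For $\theta>1$ we have $\theta=-\ln q/(1-q)$. Analytic continuation around $q=0$ changes $\varphi$, so $\varphi$ is not a rational function of $q$. Hence $\varphi(1-q^r)$ is not in the span of $1$ and the $q^k$, $k\in K$, on $(1,\Lambda]$.

Choose a finitely supported signed measure on $(1,\Lambda]$ that annihilates this span but not $\varphi(1-q^r)$. Its positive and negative parts have equal mass. Normalize them to probability measures $\nu_\pm$, and put
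\[
G_\pm=(1-t)I_1+t\nu_\pm,\qquad t=n^{-1/2}/4.
\]
The marginals agree at infinity. At $x=k+j$ they are at least $p_k(j)/2$ and differ by at most $Ctp_k(j)$. So the divergences are again $O(1/n)$. The values $\theta_{G_\pm}(\infty)$ are distinct and independent of $t$, and $m_{G_\pm}(\infty|r)\asymp t$. Thus (21) gives $S_n\ge cn^{-1/2}$.

The bound $S_n^{\fin}\ge c/n$ follows from (21) at $x=r$ with the priors $(\frac12\pm t)I_1+(\frac12\mp t)I_\Lambda$.

(c) Here $K=\{r\}$, so $s\notin K$. Use the priors of (a) with one fixed small $\delta$. Their marginals coincide, and their Bayes rules differ at $r+1$.\eop

Since $S_n\ge S_n^{\fin}$, Theorems 1 and 2 together prove (2) and the statements that follow it.

\sect{5. NUMERICAL EXAMPLES}

Table 1 lists the exponent $\alpha$ for consecutive numbers of ancestors. When $\Lambda$ is close to the threshold, two numbers of ancestors already give an almost parametric exponent on finite outbreaks, although one number gives no consistency. For large $\Lambda$, additional numbers of ancestors improve the exponent considerably.

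\begin{table}[h]
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
$\Lambda$ & 1.5 & 2 & 3 & 5 & 10\\ \hline\hline
$d=1$ & 0 & 0 & 0 & 0 & 0\\ \hline
$d=2$ & .970 & .903 & .722 & .374 & .045\\ \hline
$d=3$ & .985 & .951 & .858 & .640 & .236\\ \hline
$d=5$ & .992 & .976 & .928 & .813 & .520\\ \hline
\end{tabular}
\caption{The exponent $\alpha$ in (2).}
\end{center}
\end{table}

For $s\notin K$, the total regret reaches its best possible exponent $1/2$ exactly when
\[
d\ \ge\ 1+\frac{\Lambda-1-\ln\Lambda}{2\ln(1+\sqrt2)}.
\]
For $d=2$ this holds up to $\Lambda\approx4.2$. Once $\alpha>1/2$, the worst case comes from priors with supercritical mass of order $n^{-1/2}$, as in the proof of Theorem 2(b). Their major outbreaks are observed. But the finite outbreaks that would reveal the corresponding values of $\theta$ are hidden among the critical ones.

\end{document}
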